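# The Optimality of Two Prices: A Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract—This paper gives a short proof of the "Optimality of Two Prices" theorem of Huang and Neely. For any bounded demand function and bounded price set, every stationary randomized pricing policy can be replaced by one with at most two prices per demand state, the same arrival rate, and no less income. The proof splits the pricing decisions into two groups and selects one from each by averaging. It uses no convex geometry. We also give a short, self-contained analysis of their single-channel online algorithm with parameter $V$. For finite irreducible Markov demand and channel states, an initially empty queue, and per-slot maxima that are attained, it gives an $O(V)$ backlog and an $O(1/V)$ profit gap.**

**Index Terms—Pricing, Queueing, Randomized Policies, Lyapunov Analysis, Markov Chains**

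## I. Introduction

In this paper, we revisit a pricing problem of Huang and Neely [1]. In each slot, an access point (AP) either closes or posts a price. It queues the packets that users send at that price, and it pays to transmit them. Demand and channel quality follow Markov chains. The AP seeks the largest average profit compatible with a stable queue.

The main theorem of [1], its Theorem 3, says that two prices per demand state suffice, whatever the shape of the demand curve. We prove it in full (Theorem 2 below) from one observation: *a function that integrates to zero over a set of positive probability is nonnegative somewhere on that set.* We also reprove the characterization of the maximum profit [1, Theorem 1] and the guarantee for the Pricing and Transmission Scheduling Algorithm (PTSA) [1, Theorem 4]. No result of [1] is used. Its auxiliary Theorem 2 is bypassed, and its multi-channel extension is not treated.

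Three routes to a two-point statement of this kind are known to us.

1. The proof in [1] cites the fact that the mean of a random vector lies in the convex hull of its range, and not merely in the closure of that hull. This fact is usually proved by supporting hyperplanes and induction on dimension. Carathéodory's theorem then gives three points, and a further step removes one.
2. The theory of moment problems gives general reductions to finite support, going back to work such as [2]. Modern treatments use convex cones [3, Section 8.1] or extreme points of sets of measures [4].
3. Every zero-mean law is a mixture of two-point zero-mean laws, a fact familiar from the Skorokhod embedding; see [5] for a detailed study. In the classical construction, one pairs positive with nonpositive outcomes, weights each pair by its width, and verifies the mixture identity by a double integral. One can then select a pair whose income is at least the average.

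The third route is the shortest and the closest to ours, and we borrow its split by sign. Our simplification is to subtract an explicit multiple of the rate from the income, after which the two points can be selected *separately*. No measure on pairs or mixture identity is needed. We know of no earlier appearance of this argument, although one so short may be folklore.

For PTSA, [1] obtains a profit gap of $O(\log(V)/V)$ by looking back over a window tuned to $V$. The order $O(1/V)$ is due to [6], which treats more general networks under a slackness assumption, using duality and drift over renewal cycles. We keep the standard drift-plus-penalty inequality [7] and replace both the window and the cycles by one exchange of sums. The underlying tool is the Poisson equation. Its use against Markov noise is standard in stochastic approximation [8], and it has been applied to Markov-modulated queues in [9], [10], [11].

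Section II describes the model. Section III proves the two-price theorem. Section IV analyzes PTSA and establishes the maximum profit.

## II. Network Model

We use the model of [1], with slots $t\in\{0,1,2,\ldots\}$. All functions and policies are measurable.

### A. Arrival Model

The demand state $M(t)$ lies in a finite set $\mathcal M$. After seeing it, the AP picks a *business-price tuple* $(Z(t),p(t))\in\{0,1\}\times\mathcal P$, where $\mathcal P\subseteq[0,p_{max}]$ is nonempty. Users offer $R(t)\in[0,R_{max}]$ packets, and $A(t)=Z(t)R(t)$ packets are admitted. Given the history and the current decisions, $R(t)$ has mean $F(M(t),p(t))\in[0,R_{max}]$.

### B. Transmission Model

The channel state $S(t)$ lies in a finite set $\mathcal S$. After seeing it, the AP picks $cost(t)$ from a nonempty set $\mathcal C\subseteq[0,C_{max}]$. This buys the service rate $\mu(t)=\Phi(cost(t),S(t))\in[0,\mu_{max}]$.

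### C. Queueing Dynamics and Notation

The backlog starts at $U(0)=0$ and obeys

$$U(t+1)=\max[U(t)-\mu(t),0]+A(t).\tag{1}$$

A policy is *stable* if $\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\{U(t)\}<\infty$. Its profit on slot $t$ and its average profit are

$$r(t)=p(t)A(t)-cost(t),\qquad Profit_{av}=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\{r(t)\}.$$

Let $\mathcal H(t)$ be the history before the decisions of slot $t$, including $M(t)$, $S(t)$ and $U(t)$. Each of $M(t)$ and $S(t)$ is an irreducible Markov chain relative to this history: given $\mathcal H(t)$, its next state is drawn according to its own transition matrix. This is the sense in which [1, (35)–(36)] uses the Markov property. The steady state probabilities are $\pi_m$ and $\pi_s$. We need neither aperiodicity nor independence of the two chains.

## III. Characterizing the Maximum Profit

### A. The Maximum Profit

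A *stationary randomized policy* draws $(Z,p)$ from a law depending only on the demand state, and draws $cost$ from a law depending only on the channel state. Taking expectations under the laws for states $m$ and $s$, define

$$\begin{aligned}
\lambda^{(m)}&=\mathbb E\{ZF(m,p)\},& Income^{(m)}&=\mathbb E\{ZpF(m,p)\},\\
\mu^{(s)}&=\mathbb E\{\Phi(cost,s)\},& Cost^{(s)}&=\mathbb E\{cost\}.
\end{aligned}$$

Their averages with weights $\pi_m$ or $\pi_s$ are $\lambda_{av}$, $Income_{av}$, $\mu_{av}$ and $Cost_{av}$. Call the policy *feasible* if $\lambda_{av}\le\mu_{av}$. For example, always closing is feasible. Set

$$Profit^{opt}_{av}=\sup\{Income_{av}-Cost_{av}\},\tag{2}$$

where the supremum is over feasible stationary randomized policies.

***Theorem 1:*** (Maximum Profit with Stability) In the model of Section II, the supremum of $Profit_{av}$ over all stable policies equals $Profit^{opt}_{av}$.

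The proof is in Section IV-D. Nothing before that point depends on it.

### B. The Optimality of Two Prices

***Theorem 2:*** (Optimality of Two Prices) Consider any stationary randomized policy, with arrival rate $\lambda_{av}$ and income $Income_{av}$. For each $m\in\mathcal M$ there are two tuples $(Z_i^{(m)},p_i^{(m)})\in\{0,1\}\times\mathcal P$, $i=1,2$, and probabilities with $q_1^{(m)}+q_2^{(m)}=1$, such that

$$\begin{aligned}
\lambda_{av}&=\sum_{m\in\mathcal M}\pi_m\sum_{i=1}^2q_i^{(m)}Z_i^{(m)}F(m,p_i^{(m)}),\\
Income_{av}&\le\sum_{m\in\mathcal M}\pi_m\sum_{i=1}^2q_i^{(m)}Z_i^{(m)}p_i^{(m)}F(m,p_i^{(m)}).
\end{aligned}$$

*Proof:* Fix $m$. For a tuple $a=(Z,p)$, put

$$x(a)=ZF(m,p)-\lambda^{(m)},\qquad y(a)=ZpF(m,p)-Income^{(m)}.$$

Both have mean zero under the policy's law in state $m$. It suffices to find a mixture of two tuples under which $x$ has mean zero and $y$ has nonnegative mean.

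If $x=0$ almost surely, some tuple in $\{x=0\}$ has $y\ge0$, and we use it alone. Otherwise both $\{x>0\}$ and $\{x\le0\}$ have positive probability. Let

$$c=\frac{\mathbb E\{y\,1_{x>0}\}}{\mathbb E\{x\,1_{x>0}\}}.$$

Then $y-cx$ integrates to zero over $\{x>0\}$. Its overall mean is zero, so it also integrates to zero over $\{x\le0\}$. Each of the two sets therefore contains a tuple with $y\ge cx$. One of these tuples has $x>0$ and the other has $x\le0$, so we can mix them to give $x$ mean zero. Under this mixture, the mean of $y$ is at least $c\cdot0=0$. ∎

The number $c$ acts like a Lagrange multiplier. However, the line $y=cx$ need not support the set of rate-income pairs, which is why no separation theorem is required. The price law may be arbitrary, $F$ may be discontinuous, and $\mathcal P$ need not be closed.

The same proof, with $x=\Phi(cost,s)-\mu^{(s)}$ and $y=Cost^{(s)}-cost$, shows that two costs per channel state give the same service rate at no greater cost. Hence (2) is unchanged if only countably supported laws are allowed, so it agrees with the definition in [1, (6)].

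### C. Example

Take one demand state and the demand curve of [1, Section V-E], in which prices $\frac13,\frac12,1$ attract $6,3,0$ packets. Suppose the AP stays open and uses these prices with probabilities $\frac12,\frac13,\frac16$. Its rate is $4$ and its income is $\frac32$.

The three pairs $(x,y)$ are $(2,\frac12)$, $(-1,0)$ and $(-4,-\frac32)$. Thus $c=\frac14$, and $y-cx$ takes the values $0,\frac14,-\frac12$. The proof selects the first two prices, with probabilities $\frac13$ and $\frac23$. The rate remains $4$ and the income rises to $\frac53$.

At a rate of at most $4$, a single price earns at most $\frac32$, even with random closing. So two prices can be necessary, as [1] also shows.

### D. A Single Price in All but One State

Huang and Neely suggest the following refinement, without proof, by analogy with constrained Markov decision processes [12]. It follows from a standard linear programming pivot.

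***Corollary 1:*** In Theorem 2, one can arrange that $q_1^{(m)}\in\{0,1\}$ for all but at most one $m$.

*Proof:* Keep the tuples fixed. Rate and income are affine in the numbers $q_1^{(m)}$. If two of these numbers lie in $(0,1)$, some nonzero direction in those two coordinates leaves the rate unchanged. Orient it so that income does not decrease, and move until one coordinate reaches $0$ or $1$. Repeat while two fractional coordinates remain. ∎

## IV. Achieving the Maximum Profit

The PTSA algorithm of [1] has a parameter $V>0$ and makes two decisions on slot $t$.

*Admission Control:* Choose $p(t)\in\mathcal P$ to maximize $F(M(t),p)[Vp-2U(t)]$. Set $Z(t)=1$ if the maximum is positive, and $Z(t)=0$ otherwise.

*Cost/Transmission:* Choose $cost(t)\in\mathcal C$ to maximize $2U(t)\Phi(cost,S(t))-V\,cost$.

Together, these decisions maximize

$$\mathbb E\{Vr(t)-2U(t)[A(t)-\mu(t)]\mid\mathcal H(t)\}.\tag{3}$$

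The maxima exist under the assumptions of [1], namely compact $\mathcal P,\mathcal C$ and continuous $F,\Phi$. In particular, they exist when $\mathcal P$ and $\mathcal C$ are finite.

### A. Performance Results

Let $\kappa$ be the constant of Lemma 1 below, which depends only on the two transition matrices. Define

$$B=R_{max}^2+\mu_{max}^2,\qquad D=\max[R_{max},\mu_{max}],$$

$$K_1=\kappa D(R_{max}+\mu_{max}),\qquad K_2=\kappa(p_{max}R_{max}+C_{max}).$$

***Theorem 3:*** In the model of Section II, suppose the maxima defining PTSA are attained. Then for all $V>0$, $t\ge0$ and $T\ge1$, PTSA satisfies

$$U(t)\le U_{max}\triangleq Vp_{max}/2+R_{max},\tag{4}$$

$$\frac1T\sum_{t<T}\mathbb E\{r(t)\}\ge Profit^{opt}_{av}-\frac{B+2K_1}{V}-\frac{K_2}{T}.\tag{5}$$

In particular, PTSA is stable and $Profit_{av}\ge Profit^{opt}_{av}-(B+2K_1)/V$.

### B. Proof of Performance

We need one textbook fact about finite chains, and we include its proof.

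***Lemma 1:*** There is a constant $\kappa$ with the following property. Let $W$ be either chain, and let $h$ map its states into $[0,b]$, with steady state mean $\bar h$. Then for all $0\le\tau<T$,

$$\Big|\,\mathbb E\Big\{\sum_{t=\tau}^{T-1}[h(W(t))-\bar h]\;\Big|\;\mathcal H(\tau)\Big\}\Big|\le\kappa b.$$

*Proof:* Let $Q$ be the transition matrix. If $g=Qg$, the chain cannot leave the set where $g$ is largest, so $g$ is constant by irreducibility. The range of $I-Q$ thus has codimension one. It is contained in the space of functions with steady state mean zero, so it equals that space.

Fixing a linear right inverse on this space, we solve the Poisson equation $h-\bar h=g-Qg$ with $\max|g|\le\kappa b/2$, where $\kappa$ does not depend on $h$. The conditional expectation then telescopes to $(g-Q^{T-\tau}g)(W(\tau))$, whose absolute value is at most $\kappa b$. ∎

*Proof:* (Theorem 3) PTSA admits packets only when $U(t)<Vp_{max}/2$, and then admits at most $R_{max}$. On all other slots the backlog cannot grow. This gives (4) by induction.

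For (5), fix a feasible stationary randomized policy for comparison. Its mean profit and mean net input in the states of slot $t$ are

$$r^*(t)=Income^{(M(t))}-Cost^{(S(t))},\qquad f(t)=\lambda^{(M(t))}-\mu^{(S(t))}.$$

The symbols $U(t)$, $A(t)$, $\mu(t)$ and $r(t)$ continue to refer to PTSA. Squaring (1) gives

$$U(t+1)^2-U(t)^2\le B+2U(t)[A(t)-\mu(t)].$$

Since PTSA maximizes (3), the value of (3) is at least $Vr^*(t)-2U(t)f(t)$. Combine these two facts, take expectations, and sum over $t<T$. The squares telescope to $\mathbb E\{U(T)^2\}\ge0$, leaving

$$V\sum_{t<T}\mathbb E\{r^*(t)-r(t)\}\le BT+2\sum_{t<T}\mathbb E\{U(t)f(t)\}.\tag{6}$$

Let $\bar f=\lambda_{av}-\mu_{av}$. Feasibility gives $U(t)f(t)\le U(t)[f(t)-\bar f]$. Write $U(t)$ as the sum of its increments and exchange the order of summation:

$$\sum_{t<T}U(t)[f(t)-\bar f]=\sum_{\tau=1}^{T-1}[U(\tau)-U(\tau-1)]\sum_{t=\tau}^{T-1}[f(t)-\bar f].\tag{7}$$

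The increment $U(\tau)-U(\tau-1)$ is determined by $\mathcal H(\tau)$ and has absolute value at most $D$. By Lemma 1, applied to each chain, the inner sum has conditional mean at most $\kappa(R_{max}+\mu_{max})$ in absolute value. So (7) has expectation at most $K_1T$, and the right side of (6) is at most $(B+2K_1)T$.

Finally, Lemma 1 with $\tau=0$ gives

$$\sum_{t<T}\mathbb E\{r^*(t)\}\ge T(Income_{av}-Cost_{av})-K_2.$$

Substitute this into (6), divide by $VT$, and take the supremum over comparison policies. This proves (5). ∎

### C. Discussion of the Constant

The gap in [1, Theorem 4] is $\tilde B/V$, where $\tilde B=(2d+1)B+2$. The window length $d=O(\log V)$ is chosen there so that the comparison policies satisfy $\mathbb E\{f(t+d)\mid\mathcal H(t)\}\le1/U_{max}$. Theorem 3 replaces $\tilde B$ by a constant independent of $V$.

For small $V$ the constant $\tilde B$ might be the smaller one, so we note that it also follows from (6), by the look-back step of [1]. Take any integer $d\ge0$ with the property above, and set $U(t)=0$ for $t<0$. Since $|f(t)|\le D$ and $|U(t)-U(t-d)|\le dD$, (4) gives

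$$\mathbb E\{U(t)f(t)\}\le dD^2+\mathbb E\{U(t-d)f(t)\}\le dB+1.$$

Using this in (6) yields (5) with $\tilde B$ in place of $B+2K_1$.

### D. Proof of the Maximum Profit

The upper bound uses the usual device of averaging a policy over time, as in [13].

*Proof:* (Theorem 1) *Achievability.* Take a feasible stationary randomized policy. By Section III-B, we may assume that it uses finitely many prices and costs, without lowering its profit or changing its rates. Run PTSA over these finite sets. By Theorem 3, this is a stable policy that earns at least $Income_{av}-Cost_{av}-(B+2K_1)/V$. Let $V\to\infty$ and take the supremum.

*Upper bound.* First, every stationary randomized policy satisfies

$$Income_{av}-Cost_{av}\le Profit^{opt}_{av}+p_{max}\max[\lambda_{av}-\mu_{av},0].\tag{8}$$

For a feasible policy this is the definition (2). If $\lambda_{av}>\mu_{av}$, add an independent decision to close with probability $1-\mu_{av}/\lambda_{av}$. The policy becomes feasible. Since $Income_{av}\le p_{max}\lambda_{av}$, it loses at most $p_{max}(\lambda_{av}-\mu_{av})$ in income. This proves (8).

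Now take any stable policy and a horizon $T$. Let $\tau$ be uniform on $\{0,\ldots,T-1\}$ and independent of the system. Define a stationary policy that uses, in state $m$, the law of $(Z(\tau),p(\tau))$ given $M(\tau)=m$. In state $s$, it uses the law of $cost(\tau)$ given $S(\tau)=s$. Choose arbitrarily in states of probability zero.

By Lemma 1, applied to indicator functions, the laws of $M(\tau)$ and $S(\tau)$ are within $O(1/T)$ of steady state. Therefore the stationary policy's $\lambda_{av}$, $\mu_{av}$, $Income_{av}$ and $Cost_{av}$ are within $O(1/T)$ of the original policy's expected averages over the first $T$ slots. Also, (1) gives $\sum_{t<T}[A(t)-\mu(t)]\le U(T)$. Hence (8) yields

$$\frac1T\sum_{t<T}\mathbb E\{r(t)\}\le Profit^{opt}_{av}+p_{max}\frac{\mathbb E\{U(T)\}}{T}+O(1/T).$$

By stability, $\mathbb E\{U(T)\}$ is bounded along some sequence $T\to\infty$. Thus $Profit_{av}\le Profit^{opt}_{av}$. ∎
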